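# Elliptic and Parabolic Point Set Distances in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which distances between planar point sets, built by summing smooth features over the points, can be free of spurious local minima, as the holographic loss is. For any fixed cardinality $N\ge3$ and any number of features, we show that the features must solve a common elliptic or parabolic equation near every point of a dense open set. Conversely, every such equation with smooth coefficients has, near any point, $2N$ solutions that give a distance without spurious minima. The holographic loss belongs to Laplace's equation. The heat equation gives a real counterpart of the fundamental theorem of algebra: the first $2N$ moments of an equal-weight mixture of $N$ univariate Gaussians, with the variances allowed to be arbitrary real numbers, map the unordered parameters homeomorphically onto $\mathbb R^{2N}$. Every such mixture is therefore identified by $2N$ moments, which is optimal, and matching these moments has no spurious local minima.

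## 1 Introduction

A model that predicts an unordered set of points is trained by minimizing a loss between its prediction $\hat Z$ and a target $Z$. To avoid solving an assignment problem at every step, one can compute a permutation-invariant "fingerprint" of each set and compare the fingerprints. The resulting loss is not convex, and it may have local minima at which the two sets are different.

The holographic loss (Anonymous, n.d.) has no such minima. It reads $N$ points of the plane as the roots of a monic complex polynomial and compares polynomials. The proof uses the fundamental theorem of algebra, which makes the construction look like an accident of the complex numbers. *Which other fingerprints have this property?*

For smooth sum-pooled fingerprints in the plane, the answer is governed by a second-order differential equation. This rules out the usual smooth kernels. It also leads to a second construction, which involves no complex numbers and coincides with the method of moments for Gaussian mixtures.

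### 1.1 Pooled Distances

Let $\Omega\subset\mathbb R^2$ be open. We represent a multi-set by a tuple $Z=(z_1,\dots,z_N)\in\Omega^N$, and write $\Delta$ for the set of tuples in which two points coincide. Given a smooth ($C^\infty$) *feature map* $\phi$ from $\Omega$ to a real Hilbert space of any dimension, the fingerprint is

$$f(Z)=\sum_{j=1}^N\phi(z_j).\tag{1}$$

**Definition 1** (Pooled distance). *A pooled distance with features $\phi$ is a continuous permutation-invariant function $L:\Omega^N\times\Omega^N\to[0,\infty)$ such that every tuple has a neighborhood and a constant $\kappa\ge1$ with*

$$\kappa^{-1}\|f(\hat Z)-f(Z)\|\le L(\hat Z,Z)\le\kappa\|f(\hat Z)-f(Z)\|\tag{2}$$

*for all $\hat Z,Z$ in that neighborhood.*

This covers differences of moments in any norm, and the maximum mean discrepancy (MMD) of any smooth kernel. It also covers the holographic loss with fixed evaluation points. Indeed, by Newton's identities, its fingerprint is a diffeomorphic image of (1) for $\phi(z)=(z,z^2,\dots,z^N)\in\mathbb C^N$.

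**Definition 2** (Spurious minimum). *A spurious minimum is a local minimizer of $\hat Z\mapsto L(\hat Z,Z)$ on $\Omega^N$ that is not a permutation of $Z$. We say that $L$ has no spurious minima if there is none for any $Z\in\Omega^N$.*

### 1.2 Related Work

Sum pooling was popularized by Zaheer et al. (2017). Much of the later theory of set fingerprints concerns their injectivity, dimension and distortion; see Dym et al. (2025). The landscape of the MMD has been studied for particular parametric families (Alon et al., 2021) and for overparameterized systems of weighted particles (Logarajah et al., 2026). Here the prediction and the target have the same number of points, the weights are fixed, and the features are arbitrary.

Fitting Gaussian mixtures by moments goes back to Pearson (1894). For $N$ univariate components with unknown weights, $2N$ moments suffice when all variances are equal (Lindsay, 1989), and $4N-2$ suffice in general (Moitra & Valiant, 2010). For known weights, Lindberg et al. (2021) bound the generic number of complex solutions of the first $2N$ moment equations by $(2N-1)!!\,N!$, and obtain generic identifiability from $2N+1$ moments. The population likelihood can have bad local maxima even with equal weights and known variances (Jin et al., 2016).

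Our tools are classical. We count zeros of parabolic equations following Sturm (1836). Moitra & Valiant apply this principle to a difference of densities, whereas we apply it to a polynomial test function. The passage from the sign of a Jacobian to openness is due to Titus & Young (1952). The analogy between planar elliptic equations and holomorphic functions was developed by Bers (1953) and Hartman & Wintner (1953). Lemma 6 adapts the relative nullity argument of Chern & Kuiper (1952), and has a counterpart in the study of weakly defective varieties (Chiantini & Ciliberto, 2002). To our knowledge, Propositions 1, 3 and 4 are new.

### 1.3 Scope of This Work

Proposition 1 shows that, for $N\ge3$, the absence of spurious minima forces an elliptic or parabolic equation near every point of a dense open set. Proposition 4 shows that every such equation occurs locally. Together they characterize the *equations*; we do not claim that every choice of solutions works. Proposition 3 gives a global result for the heat equation, which Section 4 applies to Gaussian mixtures with known weights.

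The landscape results concern points in the plane. We do not address numerical conditioning or rates of convergence. The longer proofs are in Appendix A.

## 2 Kernel Distances, Moment Distances and a Necessary Condition

We call an equation with smooth scalar coefficients *elliptic* if it has the form

$$\sum_{i,j}S_{ij}\,\partial_i\partial_ju+\sum_ib_i\,\partial_iu=0,\qquad S\text{ positive definite},\tag{3}$$

and *parabolic* if, in some smooth local coordinates $(x,t)$, it has the form

$$u_t=a\,u_{xx}+b\,u_x,\qquad a>0.\tag{4}$$

**Proposition 1.** *Let $N\ge3$, and suppose that a pooled distance on $\Omega^N$ with smooth features $\phi$ has no spurious minima. Then every point of a dense open subset of $\Omega$ has a neighborhood on which $D\phi$ has rank two and $\phi$ solves an elliptic or a parabolic equation.*

All features solve the *same* equation. This has three immediate consequences for every $N\ge3$.

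**Kernels.** The MMD of every smooth kernel with constant diagonal has spurious minima. This includes all smooth translation-invariant kernels. If $\|\phi\|$ is constant, then $\langle\phi,\partial_i\phi\rangle=0$ and $\langle\phi,\partial_i\partial_j\phi\rangle=-\langle\partial_i\phi,\partial_j\phi\rangle$. Pairing the equation with $\phi$ would make a nonzero positive semidefinite matrix orthogonal to a positive definite one.

**Moments.** The distance between the real moments $\sum_jx_j^ky_j^l$ with $k+l\le N$ has spurious minima, because the five derivatives of $\phi$ of orders one and two are linearly independent. Anonymous (n.d.) observed numerical failures of this loss and attributed them to conditioning. The loss has traps in exact arithmetic as well.

**Minimal fingerprints.** Suppose that $\phi$ has exactly $2N$ components and $f$ separates multi-sets. The quotient $\Omega^N/S_N$ is a topological $2N$-manifold, by the correspondence between roots and coefficients. By invariance of domain $f$ is open, so $\|f(\hat Z)-f(Z)\|$ has no spurious minima. At this width, injectivity alone forces the conclusion of Proposition 1.

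## 3 "Caloric" Loss

### 3.1 Features with Few Critical Points

A nonconstant harmonic polynomial of degree at most $N$ has at most $N-1$ critical points. This is the property of the holographic features that we generalize. For $\phi:\Omega\to\mathbb R^{2N}$, consider the condition

$$\text{for every }\lambda\ne0,\text{ the function }\lambda\cdot\phi\text{ has at most }N-1\text{ critical points in }\Omega.\tag{H}$$

We also allow fixed weights $\omega_1,\dots,\omega_N>0$, and put $f_\omega(Z)=\sum_j\omega_j\phi(z_j)$.

**Proposition 2.** *Let $\Omega$ be connected and let $\phi$ satisfy (H). Then $\det Df_\omega$ is nonzero and of one sign outside $\Delta$, the fibers of $f_\omega$ are countable, and $f_\omega$ is an open map on all of $\Omega^N$. In particular, if $\ell:\mathbb R^{2N}\to\mathbb R$ is convex, then $f_\omega$ maps every local minimizer of $\ell\circ f_\omega$ to a global minimizer of $\ell$.*

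### 3.2 The {Point Set} ⇔ {Gaussian Moments} Correspondence

Write points as $z=(x,t)$, and define the heat polynomials by

$$e^{xs+ts^2/2}=\sum_{k\ge0}H_k(x,t)\frac{s^k}{k!}.\tag{5}$$

The first few are $H_1=x$, $H_2=x^2+t$, $H_3=x^3+3xt$ and $H_4=x^4+6x^2t+3t^2$. They solve $u_t=\frac12u_{xx}$. For $t\ge0$, $H_k(x,t)$ is the $k$-th moment of a Gaussian with mean $x$ and variance $t$, but we allow every real $t$.

Take $\Omega=\mathbb R^2$ and $\phi=(H_1,\dots,H_{2N})$. Since solutions of the heat equation are called caloric, we call the resulting distance the *caloric loss*:

$$L^{\rm Cal}(\hat Z,Z)^2=\sum_{k=1}^{2N}\Big(\sum_{j=1}^NH_k(\hat z_j)-\sum_{j=1}^NH_k(z_j)\Big)^2.\tag{6}$$

**Proposition 3.** *For every $N\ge1$, the features $(H_1,\dots,H_{2N})$ satisfy (H) on $\mathbb R^2$. Moreover:*

1. *The fingerprint $f$ induces a homeomorphism from $(\mathbb R^2)^N/S_N$ onto $\mathbb R^{2N}$.*
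2. *For any positive weights and any $m\in\mathbb R^{2N}$, the system $f_\omega(Z)=m$ has at least one and at most $N!$ real solutions. For almost every $m$ it has exactly $N!$. For $m=0$ its only solution is $Z=0$.*

*In particular, the caloric loss has no spurious minima, for sets or for multi-sets.*

With complex powers in place of heat polynomials, part 1 is the fundamental theorem of algebra together with the continuity of roots. In the present case the equations generally have many complex solutions, and it is the real solution that exists and is unique up to order.

### 3.3 General Elliptic and Parabolic Equations

At small scales, every equation (3) or (4) is close to Laplace's equation or to the heat equation. This gives a converse to Proposition 1.

**Proposition 4.** *Let an elliptic or parabolic equation with smooth coefficients be given near a point $p$, and let $N\ge1$. There are a neighborhood $\Omega$ of $p$ and a solution $\phi:\Omega\to\mathbb R^{2N}$ whose fingerprint induces a homeomorphism from $\Omega^N/S_N$ onto an open set. The distance $\|f(\hat Z)-f(Z)\|$ then has no spurious minima on $\Omega^N$.*

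### 3.4 Gradients and Stationary Points

**Proposition 5.** *Let $f$ be the caloric fingerprint and let $Z$ be any target. Every stationary point of $L^{\rm Cal}(\cdot,Z)^2$ with pairwise distinct points is a permutation of $Z$. For almost every initial tuple, the Newton flow*

$$\frac{d\hat Z}{ds}=-Df(\hat Z)^{-1}\big(f(\hat Z)-f(Z)\big)\tag{7}$$

*exists for all $s\ge0$ and converges to $Z$ as a multi-set.*

*Proof.* The first claim holds because $Df$ is invertible outside $\Delta$. Along (7), the fingerprint follows the path $f(Z)+e^{-s}(f(\hat Z_0)-f(Z))$. This path meets $f(\Delta)$ only if
$$f(\hat Z_0)\in\{f(Z)+r(f(Y)-f(Z)):Y\in\Delta,\ r\ge1\}.$$
That set is a smooth image of a set of dimension $2N-1$, so it is null. Its preimage is null too, since $f$ is a local diffeomorphism outside $\Delta$. By Proposition 3, $f$ is a covering map over the complement of $f(\Delta)$, so every other path lifts for all $s\ge0$. Convergence follows from the continuity of the inverse fingerprint. □

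Table 1: Pooled distances on the plane, for $N\ge3$.

| **Distance** | **Real features** | **Equation** | **Spurious minima** |
|---|---|---|---|
| Gaussian MMD | infinitely many | none | Yes |
| Real moments of degree $\le N$ | $N(N+3)/2$ | none | Yes |
| Holographic | $2N$ | Laplace | No |
| Caloric | $2N$ | heat | No |

## 4 Application to Gaussian Mixtures

The mixture $\sum_j\omega_j\,\mathcal N(x_j,t_j)$ is a weighted point set in the plane of means and variances. Its first $2N$ moments form the vector $f_\omega(Z)$.

**Identifiability.** By Proposition 3, every equal-weight mixture of $N$ univariate Gaussians is determined, among such mixtures, by its first $2N$ moments. No separation or genericity is needed. The number is optimal at every mixture with positive variances, since the last moment can be perturbed while the others stay fixed.

The statement extends to equal-weight mixtures of $N$ Gaussians in $\mathbb R^d$ with arbitrary covariances. The moments of degree at most $2N$ determine every one-dimensional projection, and hence the distribution, by the Cramér–Wold theorem.

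**Moment matching.** For known positive weights, every local minimizer of a convex function of the $2N$ moments is global. With equal weights, the squared distance to any vector of empirical moments has exactly one local minimizer up to order, and it fits those moments exactly. These statements allow all real variances. If the variances are constrained to be nonnegative, they say nothing about minima on the boundary.

**Overfitted mixtures.** Ho & Nguyen (2016) express convergence rates for overfitted Gaussian mixtures through the following number. Let $\bar r(N)$ be the least $r$ for which the system

$$\sum_{j=1}^N\omega_jH_k(x_j,t_j)=0,\qquad k=1,\dots,r,$$

has no solution with all $\omega_j>0$ and some $x_j\ne0$. They found $\bar r(2)=4$ and $\bar r(3)=6$. Proposition 3 gives

$$\bar r(N)=2N\qquad\text{for all }N\ge2.$$

For $r=2N$, the only solution is $Z=0$. For $r=2N-1$, solve $f_\omega(Z)=(0,\dots,0,-1)$. If all $x_j$ vanished, the fourth equation would give $3\sum_j\omega_jt_j^2\le0$. This would force $Z=0$, which is not a solution.

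## 5 Conclusion

For three or more points in the plane, a smooth pooled distance can avoid spurious minima only if its features solve an elliptic or parabolic equation locally on a dense open set. Every such equation yields a local example. Laplace's equation and the heat equation yield global ones, namely the holographic loss and moment matching for equal-weight Gaussian mixtures. We have not determined the corresponding classification for points in higher dimensions.

## References

I. Alon, A. Globerson, and A. Wiesel. On the optimization landscape of maximum mean discrepancy. arXiv:2110.13452, 2021.

Anonymous. Holographic and other point set distances for machine learning. Manuscript under double-blind review, n.d.

L. Bers. *Theory of Pseudo-Analytic Functions*. New York University, 1953.

S.-S. Chern and N. H. Kuiper. Some theorems on the isometric imbedding of compact Riemann manifolds in Euclidean space. *Annals of Mathematics*, 56, 1952.

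L. Chiantini and C. Ciliberto. Weakly defective varieties. *Transactions of the AMS*, 354, 2002.

N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.

A. Friedman. *Partial Differential Equations of Parabolic Type*. Prentice-Hall, 1964.

D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 1983.

P. Hartman and A. Wintner. On the local behavior of solutions of non-parabolic partial differential equations. *American Journal of Mathematics*, 75, 1953.

N. Ho and X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, 44, 2016.

C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. In *NeurIPS*, 2016.

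J. Lindberg, C. Améndola, and J. I. Rodriguez. Estimating Gaussian mixtures using sparse polynomial moment systems. arXiv:2106.15675, 2021.

B. G. Lindsay. Moment matrices: Applications in mixtures. *Annals of Statistics*, 17, 1989.

T. J. Logarajah, J. Knoblauch, and L. Sharrock. On the optimisation landscape of overparameterised weighted MMD. arXiv:2610.19861, 2026.

A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. In *FOCS*, 2010.

K. Pearson. Contributions to the mathematical theory of evolution. *Philosophical Transactions of the Royal Society A*, 185, 1894.

C. Sturm. Mémoire sur une classe d'équations à différences partielles. *Journal de Mathématiques Pures et Appliquées*, 1, 1836.

C. J. Titus and G. S. Young. A Jacobian condition for interiority. *Michigan Mathematical Journal*, 1, 1952.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov, and A. J. Smola. Deep sets. In *NeurIPS*, 2017.

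## A Mathematical Details

We first treat the constructions. The proof of Proposition 1, in Section A.4, is independent of them.

### A.1 Proof of Proposition 2

Let $Z\notin\Delta$. A vector $\lambda$ annihilates the image of $Df_\omega(Z)$ exactly when all $z_j$ are critical points of $\lambda\cdot\phi$. By (H), $Df_\omega(Z)$ is therefore invertible. The set $\Delta$ has codimension two, so its complement is connected and the determinant has one sign there.

Partition $\Omega^N$ into finitely many strata according to which points coincide. On a stratum, $f_\omega$ is a positively weighted sum of features at $r\le N$ distinct points. These points can be completed to $N$ distinct points, so the $2r$ first derivatives of $\phi$ at them are independent. Thus $f_\omega$ is an immersion on each stratum. Every fiber meets each stratum in a discrete set and is therefore countable.

To prove openness, fix $Z$. By countability, there are arbitrarily small balls $U$ around $Z$ whose boundary misses the fiber of $Z$. Let $V$ be a ball around $f_\omega(Z)$ that misses $f_\omega(\partial U)$. The Brouwer degree of $f_\omega|_U$ is constant on $V$.

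Points outside $\Delta$ accumulate at $Z$, so $f_\omega(U)\cap V$ has interior points. It thus contains a value outside the null set $f_\omega(\Delta)$. All preimages of this value count with the same sign, so the degree is nonzero. Hence $V\subset f_\omega(U)$.

Finally, an open map sends a local minimizer of $\ell\circ f_\omega$ to a local minimizer of $\ell$, which is global by convexity. □

We will also need to know that injectivity survives perturbation within this class of maps. Let $G$ be the group of permutations that preserve each block of some partition of $\{1,\dots,N\}$. Let $\Delta_G$ be the set where two points of the same block coincide, and put $Q_r=(-r,r)^{2N}$.

**Lemma 1.** *Let $g_n,g:Q_3\to\mathbb R^{2N}$ be smooth and $G$-invariant, with $g_n\to g$ uniformly on $\overline{Q}_2$. Suppose that $g$ separates $G$-orbits. Suppose also that each $g_n$ is open, with Jacobian determinant nonzero and of one sign outside $\Delta_G$. Then $g_n$ separates the $G$-orbits in $Q_1$ for all large $n$.*

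*Proof.* The fibers of $g$ have at most $|G|$ points, so its degree on $Q_2$ is at most $|G|$ in absolute value wherever it is defined. The compact sets $g(\overline Q_1)$ and $g(\partial Q_2)$ are disjoint. By the straight-line homotopy, the same bound holds for the degree of $g_n$ at every value in $g_n(Q_1)$, once $n$ is large.

Suppose that two different orbits in $Q_1$ have the same image under $g_n$. Choose disjoint invariant open neighborhoods of them in $Q_1$. Their images are open and overlap, so they share a value outside $g_n(\Delta_G)$. This value has at least $2|G|$ preimages, and all its preimages have the same sign. This contradicts the bound. □

### A.2 Proof of Proposition 3

We use the following form of Sturm's theorem, and include a proof.

**Lemma 2.** *Let $I$ be an open interval, and let $v$ be a smooth solution of $v_t=av_{xx}+bv_x+cv$ on $[-R,R]\times I$, with smooth coefficients and $a>0$. Suppose that $v(\pm R,t)\neq0$ for all $t$, and that $\partial_x^dv$ vanishes nowhere. If $v$ vanishes to order at least $2n_i$ in $x$ at distinct points $p_i$, then $2\sum_in_i\le d$.*

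*Proof.* By Rolle's theorem, each $v(\cdot,t)$ has at most $d$ zeros, counted with multiplicity.

Move a zero of order $r$ to the origin, and put $a_0=a(0,0)$. Give $x$ weight one and $t$ weight two. The part $P$ of lowest weight in the Taylor series of $v$ solves $P_t=a_0P_{xx}$. It is therefore determined by $P(x,0)$, and is a nonzero multiple of $H_r(x,2a_0t)$.

The remainder is $O((|x|+|t|^{1/2})^{r+1})$, so all nearby zeros satisfy $|x|\le C|t|^{1/2}$. As $\delta\to0$, the functions $\delta^{-r}v(\delta\xi,\pm\delta^2/(2a_0))$ converge locally in $C^1$ to a nonzero multiple of $H_r(\xi,\pm1)$.

The polynomial $H_r(\cdot,-1)$ is the Hermite polynomial, which has $r$ simple real zeros. The polynomial $H_r(\cdot,1)$ consists of all powers of the parity of $r$ up to $r$, with positive coefficients. It has no real zero if $r$ is even, and one simple real zero if $r$ is odd.

So all zeros are simple just before and just after any given time, and their number falls by $2\lfloor r/2\rfloor$ for each zero of order $r$ at that time. The number of zeros never rises, so the total fall is at most $d$. □

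*Proof of Proposition 3.* Let $\mathcal V=\operatorname{span}(H_1,\dots,H_{2N})$. From (5), for $u\in\mathcal V$ and $p,z\in\mathbb R^2$,

$$H_k(\delta x,\delta^2t)=\delta^kH_k(x,t),\qquad u(p+z)=\sum_{k=0}^{2N}\frac{\partial_x^ku(p)}{k!}H_k(z).\tag{8}$$

In particular, translating all points by a given vector changes the fingerprint by an invertible affine map.

**Step 1: Interpolation.** Let $p_i$ be distinct points, and let $n_i$ be positive integers with sum $N$. We claim that the $2N$ functionals

$$u\mapsto\partial_x^ku(p_i)/k!,\qquad1\le k\le2n_i,\tag{9}$$

form a basis of the dual of $\mathcal V$.

If not, they all vanish on some $u\ne0$. Then $v=u_x$ solves the heat equation and is a polynomial of degree $d\le2N-1$ in $x$, with constant nonzero leading coefficient. It vanishes to order at least $2n_i$ at $p_i$. Lemma 2, with $I$ bounded and $R$ large, gives $2N\le d$, a contradiction.

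Since $u_t=\frac12u_{xx}$, critical points of $u$ are the points where $u_x=u_{xx}=0$. The case in which all $n_i=1$ is therefore (H), and Proposition 2 applies.

**Step 2: Properness and surjectivity.** The fiber $f_\omega^{-1}(0)$ is countable and invariant under the dilations in (8). It is therefore $\{0\}$. By homogeneity, $f_\omega$ is proper. Its image is both open and closed, so it is all of $\mathbb R^{2N}$.

For part 1, it remains to prove injectivity on multi-sets. We use induction on $N$.

**Step 3: One and two points.** For $N=1$ the map is $(x,t)\mapsto(x,x^2+t)$, which is injective.

For $N=2$, the entries $m_1,m_2$ of the fingerprint determine a unique translation after which $m_1=m_2=0$. The points are then $(\mu,-\mu^2+s)$ and $(-\mu,-\mu^2-s)$, and
$$m_3=6\mu s,\qquad m_4=6s^2-4\mu^4.$$
If $m_3\ne0$, then $m_4=m_3^2/(6\mu^2)-4\mu^4$ is strictly decreasing in $\mu^2$. If $m_3=0$, then $\mu=0$ or $s=0$, and the sign of $m_4$ decides which. In both cases $(\mu,s)$ is determined up to a common sign, which exchanges the two points.

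**Step 4: Local injectivity.** Let $N\ge3$. Let $Z_0$ consist of distinct points $p_i$ with multiplicities $n_i<N$, and let $u_{i,k}\in\mathcal V$ be the basis dual to (9). For small $\eta>0$, put $\delta_i=\eta^{1/(2n_i)}$. Write the points of the $i$-th block as $z_j=p_i+(\delta_ix_j,\delta_i^2t_j)$. By (8),

$$\delta_i^{-k}\Big(\sum_{j=1}^Nu_{i,k}(z_j)-\sum_ln_l\,u_{i,k}(p_l)\Big)=\sum_{j\in\text{block }i}H_k(x_j,t_j)+O\Big(\delta_i^{-k}\max_l\delta_l^{2n_l+1}\Big).$$

Since $\delta_i^k\ge\eta$ and $\delta_l^{2n_l+1}=\eta\delta_l$, the error tends to zero uniformly on bounded sets.

The left-hand sides are the components of $f$ after invertible affine changes of coordinates in its domain and range. The limit is the product of the caloric fingerprints for $n_i$ points. By induction, it separates the orbits of $\prod_iS_{n_i}$. Lemma 1 now shows that $f$ separates multi-sets near $Z_0$.

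**Step 5: Global injectivity.** Let $\bar f$ be the induced map on $(\mathbb R^2)^N/S_N$, and let $E$ be the set where all $N$ points coincide. Step 2 and translation give $\bar f^{-1}(\bar f(E))=E$. Outside $E$, the map $\bar f$ is open and locally injective. Its restriction is thus a proper local homeomorphism onto $\mathbb R^{2N}\setminus\bar f(E)$, and hence a covering map.

The set $\bar f(E)$ is a graph over the first two coordinates. Its complement is homeomorphic to $\mathbb R^2\times(\mathbb R^{2N-2}\setminus\{0\})$, which is simply connected for $N\ge3$. The complement of $E$ is connected, so the covering has one sheet. Since $\bar f$ is also injective on $E$, it is a continuous open bijection. This proves part 1.

**Step 6: Weights.** By part 1, the proper map $f$ has degree $\pm N!$. Joining $\omega$ to $(1,\dots,1)$ through positive weights keeps the zero fiber equal to $\{0\}$, so $f_\omega$ has the same degree. Its Jacobian determinant has one sign, so every value outside the null set $f_\omega(\Delta)$ has exactly $N!$ preimages. If some value had more, then by openness so would all nearby values, which is impossible. □

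### A.3 Proof of Proposition 4

Move $p$ to the origin and normalize $S(0)=I$ in (3), or $a(0)=\frac12$ in (4). Rescale the coordinates by $(\delta,\delta)$ or by $(\delta,\delta^2)$, respectively. As $\delta\to0$, the coefficients converge smoothly on compact sets to those of Laplace's equation or the heat equation.

Let $\phi^\infty$ be $(z,\dots,z^N)$ or $(H_1,\dots,H_{2N})$, respectively. On a large disc or rectangle, solve the rescaled equation with Dirichlet or initial-boundary data $\phi^\infty$. The difference from $\phi^\infty$ has zero data and solves an equation whose right-hand side tends smoothly to zero. By the maximum principle and interior Schauder estimates (Gilbarg & Trudinger, 1983; Friedman, 1964), it tends smoothly to zero in the interior. A diagonal argument gives solutions $\phi^n$ of rescaled equations, on domains exhausting the plane, that converge to $\phi^\infty$ smoothly on compact sets.

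We claim that $\phi^n$ satisfies (H) on $(-3,3)^2$ for large $n$. Otherwise, along a subsequence, there are unit vectors $\lambda_n\to\lambda$ such that $u_n=\lambda_n\cdot\phi^n$ has $N$ critical points in this square. Put $u=\lambda\cdot\phi^\infty$.

*Elliptic case.* We have $u=\operatorname{Re}P$ for a nonconstant polynomial $P$ of degree at most $N$. On a large circle surrounding the square, $\nabla u=\overline{P'}$ has winding number at least $-(N-1)$. The same then holds for $\nabla u_n$ when $n$ is large. By the theorem of Hartman & Wintner (1953), the critical points of a nonconstant solution of (3) on a connected domain are isolated, and each has index at most $-1$. So there are at most $N-1$ inside the circle, a contradiction.

*Parabolic case.* The function $v_n=\partial_xu_n$ solves an equation of the form in Lemma 2. It vanishes to order at least two at each critical point of $u_n$. Its limit $u_x$ has degree $d\le2N-1$ in $x$, with constant nonzero leading coefficient. Choose $R>3$ so that $u_x\ne0$ on $\{\pm R\}\times[-4,4]$. For large $n$, Lemma 2 applies to $v_n$ and gives $2N\le d$, a contradiction.

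By Proposition 2 and Lemma 1, the fingerprint of $\phi^n$ is open and separates multi-sets in $(-1,1)^2$ for large $n$. Undoing the change of coordinates completes the proof. □

### A.4 Proof of Proposition 1

Throughout this section, $N\ge3$ and $L$ has no spurious minima. By (2), $f$ is then injective near every tuple outside $\Delta$, since otherwise $L$ would vanish at a non-matching pair.

We repeatedly use the following elementary fact. If a finite-dimensional subspace has a smoothly varying basis whose derivatives lie in the subspace, then the subspace is locally constant.

For a tuple $q=(q_1,\dots,q_k)$, let $T(q)$ be the span of the $2k$ vectors $\partial_i\phi(q_j)$. Call $q$ *free* if these vectors are independent. The points of a free tuple are distinct.

**Lemma 3.** *For $k\le N$, the free tuples are open and dense in $\Omega^k$.*

*Proof.* Openness is clear, and it suffices to prove density for $k=N$. If $Df$ had rank less than $2N$ on an open set, it would have constant rank on a smaller open set outside $\Delta$. Its kernel would locally contain a nonvanishing smooth vector field. Then $f$ would be constant along an integral curve, contrary to local injectivity. □

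Let $(p,q)$ be a free tuple, where $p$ is a single point, and let $\Pi$ be the orthogonal projection onto $T(p,q)^\perp$. Define a linear map on symmetric $2\times2$ matrices by

$$B_{p,q}(S)=\Pi\sum_{i,j}S_{ij}\,\partial_i\partial_j\phi(p),$$

and write $B_{p,q}[\xi]=B_{p,q}(\xi\xi^\top)$. This is the effect of splitting a double point at $p$, after the points have moved to compensate as far as they can.

**Lemma 4.** *Let $(p,q)$ be free, with $q\in\Omega^{N-2}$. Put $B=B_{p,q}$, and let (2) hold with constant $\kappa$ near $(p,p,q)$. There do not exist $v,w\in\mathbb R^2$ and a compact neighborhood $K$ of $v$ such that $\pm w\notin K$ and*

$$\kappa^2\,\|B[v]-B[w]\|<\gamma:=\min_{\xi\in\partial K}\|B[\xi]-B[w]\|.\tag{10}$$

*Proof.* Suppose that they exist. Take the target $Z=(p+\delta w,\,p-\delta w,\,q)$, and use the coordinates
$$\hat Z=(p+\delta\xi+\delta^2h_0,\ p-\delta\xi+\delta^2h_0,\ q+\delta^2h'),\qquad h=(h_0,h').$$
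As $\delta\to0$, uniformly for bounded $(\xi,h)$,
$$\delta^{-2}\big(f(\hat Z)-f(Z)\big)\to D^2\phi(p)(\xi,\xi)-D^2\phi(p)(w,w)+Jh,$$
where $J$ is a linear isomorphism onto $T(p,q)$. The squared norm of the limit is
$$\|B[\xi]-B[w]\|^2+\|J(h-h_*(\xi))\|^2$$
for a continuous function $h_*$.

Consider the compact region defined by $\xi\in K$ and $\|J(h-h_*(\xi))\|\le\gamma$. On its boundary the limit has norm at least $\gamma$. At the interior point $(v,h_*(v))$ it has norm less than $\gamma/\kappa^2$. By (2), for small $\delta$, the minimum of $L(\cdot,Z)$ over the region is attained in its interior. This local minimizer is not a permutation of $Z$, because $\xi\ne\pm w$. □

The basic forbidden form is

$$B[(x,y)]=x^2A+y^2C,\qquad A,C\text{ linearly independent}.\tag{11}$$

Take $w=(1,1)$, $v=(1,-1)$, and let $K$ be the disc of radius $\frac12$ around $v$. The left side of (10) is zero and the right side is positive. For fixed $\kappa$, inequality (10) also holds for every form sufficiently close to (11).

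The next lemma shows that a nearby third point distorts a form of full rank into such a form.

**Lemma 5.** *If $(p,q)$ is free and $q\in\Omega^{N-3}$, then $B_{p,q}$ has rank at most two.*

*Proof.* Otherwise the tuples are free and the rank is three on an open set $U\times U'$, where $U$ is a disc. By Lemma 3, choose $q\in U'$ that forms a free tuple with some three points of $U$. Let $\psi$ be the projection of $\phi$ onto $T(q)^\perp$. At every $p\in U$, the derivatives of $\psi$ of orders one and two span a five-dimensional space $W(p)$.

If all third derivatives lay in $W(p)$ throughout $U$, then $W$ would be constant. This is impossible, because the first derivatives at the three chosen points span six dimensions. By polarization, there are therefore $p\in U$ and linear coordinates $(x,y)$ such that $\psi_{xxx}(p)\notin W(p)$.

Add the point $q_0=p+(\varepsilon,0)$. With all derivatives taken at $p$, the space $T(p,q_0,q)$ is spanned by $T(q)$ and the vectors
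$$\psi_x,\qquad\psi_y,\qquad\psi_{xx}+\tfrac\varepsilon2\psi_{xxx}+O(\varepsilon^2),\qquad\psi_{xy}+O(\varepsilon).$$
Hence $(p,q_0,q)$ is free for small $\varepsilon>0$, and the projection $\Pi_\varepsilon$ onto the orthogonal complement has a limit $\Pi_0$. Moreover,
$$\Pi_\varepsilon\psi_{xx}=-\tfrac\varepsilon2\Pi_\varepsilon\psi_{xxx}+O(\varepsilon^2),\qquad\Pi_\varepsilon\psi_{xy}=O(\varepsilon).$$
It follows that
$$\varepsilon^{-1}B_{p,(q_0,q)}[(x,\sqrt\varepsilon\,y)]\to-\tfrac12x^2\,\Pi_0\psi_{xxx}+y^2\,\Pi_0\psi_{yy}.$$
The two vectors on the right are independent, so the limit has the form (11). A single constant $\kappa$ serves for all tuples near $(p,p,p,q)$. For small $\varepsilon$, the images of $v,w,K$ under $(x,y)\mapsto(x,\sqrt\varepsilon\,y)$ thus contradict Lemma 4. □

For a free tuple $(p_1,\dots,p_{N-1})$, let $B_j$ denote the map $B_{p_j,q}$ in which $q$ consists of the other $N-2$ points.

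**Lemma 6.** *There is no nonempty open set of free $(N-1)$-tuples on which every $B_j$ has rank at most one.*

*Proof.* Suppose that there is one, and shrink it so that all these ranks are constant.

Fix $j$, and consider any product of discs inside the set. By Lemma 3, we can choose the other points $q$ in their discs so that they form a free tuple with two points of the $j$-th disc. Let $\psi$ be the projection of $\phi$ onto $T(q)^\perp$. The first derivatives of $\psi$ over the $j$-th disc then span at least four dimensions. This excludes rank zero, for which $\operatorname{span}(\psi_x,\psi_y)$ would be constant.

So locally $B_j[\xi]=h(\xi,\xi)\,\nu$, with a smooth unit vector $\nu$ and a smooth nonzero symmetric matrix $h$. Modulo $W=\operatorname{span}(\psi_x,\psi_y,\nu)$, we have $\partial_i\partial_k\partial_l\psi\equiv h_{ik}\,\partial_l\nu$. Symmetry of third derivatives gives
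$$h_{i1}\,\partial_2\nu\equiv h_{i2}\,\partial_1\nu\pmod W,\qquad i=1,2.$$
If $h$ were invertible somewhere, it would be invertible on a product of discs. There both derivatives of $\nu$ would lie in $W$, so the three-dimensional space $W$ would be constant over the $j$-th disc. This is also excluded. Hence $h$ has rank one everywhere. Let $\tau_j$ be a smooth local unit vector field spanning its kernel.

Put $F=\sum_{j<N}\phi(p_j)$, and let $\Pi$ be the projection onto the orthogonal complement of the image of $DF$. Call a vector $\xi\in\mathbb R^{2(N-1)}$ *null* if $\Pi D^2F(\xi,\cdot)=0$. Since $D^2F$ is block diagonal, the null vectors form the $(N-1)$-dimensional space $\bigoplus_j\mathbb R\tau_j$. Differentiating $\Pi\,DF=0$ shows that $\xi$ is null exactly when
$$(\partial_k\Pi)\,\partial_\xi F=0\qquad\text{for all }k.\tag{12}$$
For null $\xi$, the derivatives along $\xi$ of the columns of $DF$ stay in its image, so $\partial_\xi\Pi=0$.

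Now let $\xi,\xi'$ be null vector fields. Differentiating $\partial_\xi\Pi=0$ gives $\partial_\xi\partial_k\Pi=-\sum_l(\partial_k\xi_l)\,\partial_l\Pi$, and this operator annihilates $\partial_{\xi'}F$. Differentiating (12) for $\xi'$ along $\xi$ therefore gives
$$(\partial_k\Pi)\,\partial_\xi\partial_{\xi'}F=0\qquad\text{for all }k.$$
The vector $\partial_\xi\partial_{\xi'}F$ lies in the image of $DF$, so by (12) it is the image of a null vector. Consequently, the image $\Sigma$ of the null space under $DF$ is constant along integral curves of null fields.

Starting from one tuple, move only $p_j$ along $\tau_j$ to obtain an arc $C_j$. All tangent vectors of all the curves $\phi(C_j)$ lie in the same $(N-1)$-dimensional space $\Sigma$. Place two distinct points on $C_1$ and one point on each other arc. This is an $N$-parameter family of tuples outside $\Delta$, and $f$ maps it into an affine space of dimension $N-1$. This contradicts local injectivity. □

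*Proof of Proposition 1.* It suffices to find, inside any nonempty open set $U\subset\Omega$, a nonempty open set on which the conclusion holds.

By Lemmas 3 and 6, there is a free tuple $(p,q)\in U^{N-1}$ for which $\ker B_{p,q}$ has dimension at most one. Let $q^{(j)}$ be $q$ with its $j$-th point deleted, for $1\le j\le N-2$. By Lemma 5, each $\ker B_{p,q^{(j)}}$ is nonzero, and it is contained in $\ker B_{p,q}$. So all these kernels are the same line $\mathbb RS$. Since $(p,q)$ is free,

$$\sum_{i,k}S_{ik}\,\partial_i\partial_k\phi(p)\in\bigcap_jT(p,q^{(j)})=T(p).$$

The same argument applies to all points near $p$, with $q$ fixed. The map $B_{p,q}$ has constant rank two there, so $S$ can be chosen smoothly. On a disc around $p$, $D\phi$ thus has rank two, and $\phi$ solves an equation
$$\sum_{i,k}S_{ik}\,\partial_i\partial_k\phi+\sum_ib_i\,\partial_i\phi=0$$
with smooth coefficients and $S\ne0$.

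If $S$ were indefinite at some point, we could write it as $e_1e_2^\top+e_2e_1^\top$ for a basis $e_1,e_2$. In that basis, $B_{p,q}$ would have the form (11), contrary to Lemma 4. So $S$ is semidefinite. If it is definite somewhere, the equation is elliptic nearby, after a change of sign if necessary.

Otherwise, $S=\pm\tau\tau^\top$ locally, for a nonvanishing smooth vector field $\tau$. In coordinates $(x,t)$ with $\tau=\partial_x$, the equation reads
$$\phi_{xx}=\alpha\,\phi_x+\beta\,\phi_t.$$
If $\beta$ vanished identically, $\phi$ would map each segment $t=\text{const}$ into a straight line. Two points on such a segment could then move without changing the sum of their features, contrary to local injectivity. So $\beta\ne0$ on some smaller disc. Dividing by $\beta$, and reversing $t$ if necessary, gives (4). □
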